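# A first-order classification of stable two-operator splittings via the homogeneous embedding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify nonlinear splitting methods for the sum of two maximal monotone operators on $\mathbb R^n$, $n\ge3$. The methods considered are smooth and nondegenerate, take one implicit step on each operator per iteration, and remember only the latest primal-dual pair. Such a method is *stable* if iterates that start near a solution stay near it, uniformly over all pairs of operators. We show that, on a simply connected domain, the linearization of every stable method is generated by an $n$-dimensional surface in the space of the Andersen–Ye homogeneous embedding. Conversely, every surface satisfying two definiteness conditions locally generates a stable and convergent method. If the relaxation is a scalar and the domain is the whole space, only two stable methods remain to first order, each with a constant preconditioner. They are Douglas–Rachford splitting applied to the problem, and Douglas–Rachford splitting applied to its homogeneous embedding, as in the solver SCS. For methods built from two nonlinear reflections with $n\ge5$, the same conclusion follows from Lyapunov stability and convergence on affine problems alone.

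## 1. Introduction

Douglas–Rachford (DR) splitting finds a zero of the sum of two maximal monotone operators $A$ and $B$ using one resolvent of each per iteration [11]. Ryu [21] proved that it is the only such method that always converges without enlarging the state. His theorem, like the theory that followed it [14, 17], concerns methods that combine resolvents linearly with fixed coefficients.

O'Donoghue [18], extending the SCS algorithm [19], applied DR splitting to the Andersen–Ye homogeneous embedding [2] of a linear complementarity problem. Banjac [3] has since extended this algorithm to sums of two convex functions. After its scale is divided out, it is a *nonlinear* splitting of the original operators, again with an $n$-dimensional state. At a point $a\in A(x)$, ordinary DR splitting reflects $x+a$ to $x-a$. The homogeneous method reflects the ray through $(x+a,\,1-x^\top a)$ to the ray through $(x-a,\,1+x^\top a)$. It lies outside Ryu's class, and yet it works.

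Other nonlinear versions have fared less well. Convergence proofs for adaptive step sizes typically require the changes to be summable [6, 12], and a fully adaptive rule with a general guarantee is still sought [8]. Bregman DR splitting [13] was recently shown to cycle on matrix scaling problems [22]. This raises the question of which nonlinear splittings work, and whether the homogeneous method is one of many.

We answer this question for smooth methods without memory that are stable uniformly over all problems. The classification is in terms of the *symbol* of a method, which is its linearization at every potential solution. For $n\ge3$ we prove the following.

- On a simply connected domain, the symbol of a stable method has a *potential* with values in the homogeneous embedding space (Theorem 4.6). No homogeneity is assumed.
- Every symbol with a potential and with relaxation strictly between $0$ and $1$ belongs, locally, to a stable and convergent method (Theorem 5.1). This gives an infinite-dimensional family of splittings.
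- With scalar relaxation on the whole space, the stable symbols are exactly those of direct and homogeneous DR splitting with a constant preconditioner (Theorem 6.2). Up to preconditioning and relaxation, these are the two algorithms compared in [18].
- No nonconstant smooth rule that chooses a scalar step size from the current pair is stable (Corollary 6.3).

For reflection methods with $n\ge5$ we also remove the uniformity assumption. Any such method outside the classification has an unstable solution or a nonconvergent orbit on some affine problem with a unique solution (Theorem 6.4).

The proofs test a method on nearly coincident graphs, where it follows a differential equation. Several ingredients are classical. Monotone sets are spacelike for an indefinite form, a view used for example in [9]. The embedding is the light-cone model of Möbius geometry [7]. Our integrability argument is of the kind used for Codazzi tensors [5] and conformally-projectively flat statistical manifolds [15]. For gradient flows, Hessian metrics were characterized through Lyapunov functions in [1].

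**Scope.** The results do not cover nonsmooth rules, rules that depend on the iteration count, or methods with memory, such as residual balancing and Anderson acceleration. Stability is required for all maximal monotone operators, and not only for subdifferentials. We make no claim about practical speed.

## 2. Monotone operator preliminaries

Here we fix notation and record the identities satisfied by the embedding. Smooth means $C^\infty$, and $\|\cdot\|$ is the Euclidean norm.

### 2.1. Operators as subsets of an indefinite space

We equip $V=\mathbb R^n\times\mathbb R^n$ with the form
$$\langle (x,a),(y,c)\rangle=x^\top c+y^\top a ,$$
which has signature $(n,n)$. Orthogonality and adjoints refer to this form unless stated otherwise. A subspace is *positive*, *negative* or *null* if the form is positive definite, negative definite or zero on it. On positive and negative subspaces, lengths are measured by $|X|=|\langle X,X\rangle|^{1/2}$.

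A *problem* is a pair of sets
$$\mathcal A=\{(x,a)\mid a\in A(x)\},\qquad \mathcal B=\{(x,a)\mid -a\in B(x)\},$$
with $A$ and $B$ maximal monotone. Its *solutions* are the points of $\mathcal A\cap\mathcal B$. It is *affine* if both sets are affine subspaces. Monotonicity says that $\langle p-p',p-p'\rangle$ is nonnegative on $\mathcal A$ and nonpositive on $\mathcal B$.

Let $V=E_+\oplus E_-$ be an orthogonal sum of a positive and a negative subspace. By Minty's theorem [16], the possible sets $\mathcal A$ are exactly the graphs of nonexpansive maps $E_+\to E_-$. The possible sets $\mathcal B$ are the graphs of nonexpansive maps $E_-\to E_+$. The null subspaces of dimension $n$ are the graphs of linear isometries $U:E_+\to E_-$.

### 2.2. The homogeneous embedding

Let $\hat V=\mathbb R^{n+1}\times\mathbb R^{n+1}$ carry the analogous form, and define
$$P(x,a)=\big((x,1),\,(a,-x^\top a)\big),\qquad \iota=\big((0,0),(0,1)\big).$$
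The graph of the Andersen–Ye embedding of $A$ is $\{\tau P(p)\mid p\in\mathcal A,\ \tau>0\}$. Direct calculation gives
$$\langle P(p),P(p')\rangle=-\tfrac12\langle p-p',p-p'\rangle,\qquad \langle P(p),\iota\rangle=1, \tag{2.1}$$
$$P(p+X)=P(p)+dP(X)-\tfrac12\langle X,X\rangle\iota . \tag{2.2}$$
The vectors $P=P(p)$ and $\iota$ are null, and $dP$ maps $V$ isometrically onto $\{P,\iota\}^\perp$. Hence every $Z\in\hat V$ can be written as
$$Z=dP(X)+\langle Z,\iota\rangle P+\langle Z,P\rangle\iota, \tag{2.3}$$
where $X$ is determined by $\langle X,Y\rangle=\langle Z,dP(Y)\rangle$ for all $Y\in V$.

## 3. Nonlinear splitting schemes

A resolvent intersects the graph of an operator with an $n$-dimensional plane. We allow the plane to be replaced by a smooth surface that depends on the current iterates.

### 3.1. Schemes and their symbols

Let $\Omega\subseteq V$ be open and connected. A *scheme* on $\Omega$ is given by smooth $\mathbb R^n$-valued maps $\Phi(p,q)$ and $\Psi(p,q,p^+)$. They are defined near the diagonals of $\Omega^2$ and $\Omega^3$ and vanish on those diagonals. Only their zero sets matter, so they may be given in local coordinates. An *orbit* is a finite or infinite sequence with $p^0\in\mathcal A$ and
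$$q^k\in\mathcal B,\quad \Phi(p^k,q^k)=0,\qquad p^{k+1}\in\mathcal A,\quad \Psi(p^k,q^k,p^{k+1})=0 .$$

We make two nondegeneracy assumptions. First,
$$E_+(p)=\ker\partial_q\Phi(p,p)\ \text{ is positive},\qquad E_-(p)=\ker\partial_{p^+}\Psi(p,p,p)\ \text{ is negative}.$$
This says that the linearized steps are uniquely solvable for every affine problem. It implies $V=E_+\oplus E_-$, and we write $\pi_\pm$ for the associated projections. Second, the *relaxation* $\Lambda(p):E_+\to E_+$, defined by
$$\partial_q\Psi\,e+\partial_{p^+}\Psi\,\Lambda e=0\qquad(e\in E_+),$$
is invertible.

The *symbol* of the scheme is the field $(E_+,E_-,\Lambda)$. To first order it describes an iteration by $q-p\in E_+$ and $\pi_+(p^+-p)=\Lambda(q-p)$. The relaxation is *scalar* if $\Lambda=\theta(p)I$. We shall also use
$$S=\Lambda^{-1}\pi_+,\qquad g_p(X,Y)=\langle S(p)X,Y\rangle .$$

A scheme is **stable** if for every $p^\star\in\Omega$ and every neighborhood $\mathcal U$ of $p^\star$ there is a neighborhood $\mathcal U_0$ with the following property. For every problem having $p^\star$ as a solution, every orbit with $p^0\in\mathcal U_0$ has all $p^k\in\mathcal U$. This is Lyapunov stability, uniformly in the operators.

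### 3.2. Examples

A *reflection scheme* is built from two submersions $w_\pm$ of $\Omega$ into $n$-dimensional manifolds. In local coordinates its steps are
$$w_-(q)=w_-(p),\qquad w_+(p^+)=(1-\theta)w_+(p)+\theta w_+(q)+O(\|q-p\|^2), \tag{3.1}$$
with $\theta=\theta(p)$. Its symbol is $E_\pm=\ker dw_\mp$, $\Lambda=\theta I$. Bregman DR splitting with kernel $\varphi$ has $w_\pm=\nabla\varphi(x)\pm a$.

DR splitting with a symmetric positive definite metric $H(p)$, recomputed at each iteration, is also a scheme. It has $E_\pm=\{(y,\pm H(p)y)\}$.

### 3.3. Direct and homogeneous Douglas–Rachford splitting

For *direct DR splitting*, fix a positive subspace $W\subset V$ of dimension $n$. Let $w_\pm(p)$ be the components of $p$ in $W$ and $W^\perp$, and use (3.1) with no remainder. Every such $W$ equals $\{(y,H^\top y)\}$ for a matrix $H$ with $H+H^\top\succ0$. The two steps then evaluate $(H^\top+B)^{-1}$ and $(H+A)^{-1}$, so we call $H$ the preconditioner.

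For *homogeneous DR splitting*, fix a positive subspace $W\subset\hat V$ of dimension $n+1$, or equivalently a preconditioner of size $n+1$. Since $P(p)$ is null, its components in $W$ and $W^\perp$ have the same length $\varrho(p)$. Let $w_\pm(p)$ be these components divided by $\varrho(p)$, and normalize the average in (3.1) to unit length. Take $H=I$ and $\theta=1/2$, with $A$ affine and $B$ the normal cone operator of a cone. Up to scale, this is the iteration of [18] for as long as its variables $\tau$ and $\tilde\tau$ are positive.

By (2.1), both methods satisfy
$$|w_+(p)-w_+(p')|^2-|w_-(p)-w_-(p')|^2=\frac{\langle p-p',p-p'\rangle}{\varrho(p)\varrho(p')}, \tag{3.2}$$
with $\varrho=1$ in the direct case. Letting $p'\to p$ shows that they are nondegenerate and that $E_-=E_+^\perp$.

**Lemma 3.1.** *For $0<\theta(p)\le1$, direct and homogeneous DR splitting are stable on $V$.*

*Proof.* Let $d_\pm(p)=|w_\pm(p)-w_\pm(p^\star)|$. By (3.2) and monotonicity,
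$$d_+(q)\le d_-(q)=d_-(p)\le d_+(p).$$
Balls and small spherical caps are convex, so $d_-(p^+)\le d_+(p^+)\le d_+(p)$ for $p$ near $p^\star$. Finally, $(w_+,w_-)$ is a homeomorphism onto its image. ∎

## 4. A potential for stable schemes

In this section we show that stability produces a map into $\hat V$. A **potential** for a symbol is a smooth map $\xi:\Omega\to\hat V$, together with a smooth function $m>0$, such that
$$\ker d\xi=E_-,\qquad \langle d\xi(X),P\rangle=0,\qquad \langle d\xi(X),dP(Y)\rangle=m\,g(X,Y). \tag{4.1}$$
We first derive pointwise conditions on $g$ and its derivative, and then integrate them.

### 4.1. Nearly coincident graphs

Fix $p^\star\in\Omega$ and complementary null subspaces $N,N'$ of $V$. Identify $N$ with $\mathbb R^n$ by a basis. Given a matrix $F$ with $F+F^\top\succeq0$, define $L:N\to N'$ by $\langle Lx,y\rangle=y^\top Fx$. For $\varepsilon>0$ the sets
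$$\mathcal A=p^\star+N,\qquad \mathcal B_\varepsilon=\{p^\star+x-\varepsilon Lx\mid x\in N\}$$
form an affine problem with solution set $p^\star+\ker F$. Define the matrix $G(x)$ by $y^\top G(x)v=g_{p^\star+x}(v,y)$ for $v,y\in N$.

**Lemma 4.1.** *The matrix $G(x)$ is invertible. On any closed ball of $N$ contained in $\Omega-p^\star$, and for small $\varepsilon$, an iteration of the scheme is given by a map*
$$T_\varepsilon(x)=x-\varepsilon G(x)^{-1}Fx+O(\varepsilon^2)$$
*that is smooth in $(x,\varepsilon)$.*

*Proof.* If $G(x)v=0$, then $Sv\in N^\perp\cap E_+=N\cap E_+=0$. Hence $v\in N\cap E_-=0$.

At $\varepsilon=0$ the equations are solved by $q=p^+=p$. Since $N\cap E_\pm=0$, the implicit function theorem continues this solution smoothly. Let $e$ and $v$ be the $\varepsilon$-derivatives of $q$ and $p^+$ at $0$. Then $e\in E_+$, $e+Lx\in N$, $v\in N$ and $\pi_+v=\Lambda e$. Thus $g(v,y)=\langle e,y\rangle=-y^\top Fx$ for $y\in N$. ∎

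The scheme is therefore a consistent one-step method for
$$G(x)\dot x=-Fx . \tag{4.2}$$

### 4.2. Symmetry

**Lemma 4.2.** *Let $n\ge2$, and suppose that $p^\star$ is Lyapunov stable for every affine problem whose only solution is $p^\star$. Then at $p^\star$ the form $g$ is symmetric and positive semidefinite, $E_-=E_+^\perp$, and $\Lambda$ is self-adjoint with eigenvalues in $(0,1]$.*

*Proof.* If $F+F^\top\succ0$, then $DT_\varepsilon(0)$ has spectral radius at most one for all small $\varepsilon$. So the eigenvalues of $G(0)^{-1}F$ have nonnegative real parts. By continuity this holds for $\pm F$ when $F$ is skew. Then $\operatorname{tr}(G(0)^{-1}F)=0$ for all skew $F$, and $G(0)$ is symmetric. Taking $F=I$ shows that it is positive definite.

The antisymmetric part of $g$ thus vanishes on every null subspace. Fix any orthogonal splitting of $V$, with orthonormal pairs $e_1,e_2$ in the positive part and $f_1,f_2$ in the negative part. The vectors $e_1\pm f_1$ and $e_2\pm f_2$ span a null subspace for all four choices of sign. Hence the antisymmetric part vanishes on $(e_1,e_2)$, $(e_1,f_2)$ and $(f_1,f_2)$, and so it is zero.

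Therefore $S$ is self-adjoint, and its kernel $E_-$ is orthogonal to its range $E_+$. Since $\pi_+N=E_+$, the eigenvalues of $\Lambda$ are positive.

Finally, let $\mathcal A-p^\star$ and $\mathcal B-p^\star$ be the graphs of isometries $U$ and $-U$ from $E_+$ to $E_-$. In the coordinate $\pi_+(p-p^\star)$ the linearized iteration is $I-2\Lambda$. So the eigenvalues of $\Lambda$ are at most one. ∎

For the rest of this section the conclusions of Lemma 4.2 hold throughout $\Omega$. Write
$$\Gamma(X;Y,Z)=\langle(\partial_XS)Y,Z\rangle,\qquad C(X,Y)=(\partial_XS)Y-(\partial_YS)X .$$
For fixed $Y\in E_-(p)$, the nonnegative function $g(Y,Y)$ has a minimum at $p$. By polarization,
$$\Gamma(X;Y,Z)=0\qquad\text{for }Y,Z\in E_- . \tag{4.3}$$

### 4.3. Drift along the solution set

A rotation about the solution set can carry the iterates along that set. Stability forbids this.

**Lemma 4.3.** *Let the scheme be stable. If $X,Y,Z$ lie in a null subspace and $g(X,Z)=g(Y,Z)=0$, then $\langle C(X,Y),Z\rangle=0$.*

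*Proof.* We may assume that $X,Y$ are independent and $Z\ne0$. Work at $p^\star$, in a null subspace $N$ of dimension $n$ containing the three vectors. Choose a basis with $G(0)=I$ whose first two vectors span $X,Y$ and whose third is parallel to $Z$. We must show that
$$c=\partial_1G_{32}(0)-\partial_2G_{31}(0)=0.$$

Write $x=(y,z)\in\mathbb R^2\times\mathbb R^{n-2}$ and take $-Fx=(-y_2,y_1,0)$. Every point $(0,z)$ is a solution for every $\varepsilon$, both for $F$ and for $-F$. Stability is uniform in $\varepsilon$, and the iterates of $T_\varepsilon$ converge to the flow on bounded time intervals. So each equilibrium $(0,z)$ of (4.2) near $0$ is Lyapunov stable in both directions of time.

Equation (4.2) gives
$$\dot y=(-y_2,y_1)+O(\|x\|\|y\|),\qquad \dot z=O(\|x\|\|y\|).$$
Its last $n-2$ rows also give $\dot z_1=r(x)^\top\dot y$, where $r$ is smooth and $r=-(G_{31},G_{32})+O(\|x\|^2)$. Define
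$$\ell(x)=z_1-\int_0^1r(ty,z)^\top y\,dt .$$
Differentiating along the flow,
$$\dot\ell=(y_1\dot y_2-y_2\dot y_1)\int_0^1t\,(\partial_1r_2-\partial_2r_1)(ty,z)\,dt+O(\|y\|\|\dot z\|)=\big(-\tfrac c2+O(\|x\|)\big)\|y\|^2 .$$

Suppose $c\neq0$, and start very near $0$ with $y(0)\ne0$. The trajectory remains in a small ball, on which $\ell$ is bounded. Hence $\int_0^\infty\|y\|^2dt<\infty$, and the trajectory accumulates at an equilibrium $\bar x$. Reversing time gives trajectories that start arbitrarily near $\bar x$ and reach $x(0)\ne\bar x$. This contradicts the stability of $\bar x$. ∎

### 4.4. Constructing the potential

We use differential forms with values in $V$. Let $dp$ be the one-form $X\mapsto X$ and let $\alpha$ be the one-form $X\mapsto SX$. Then $d\alpha=C$.

**Lemma 4.4.** *Let $n\ge3$ and let the scheme be stable. There are smooth scalar one-forms $\beta,\sigma$ such that*
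$$d\alpha=\beta\wedge\alpha+\sigma\wedge dp . \tag{4.4}$$

*Proof.* Fix a point. Let $X=e_1\pm f_1$ and $Y=e_2\pm f_2$, with orthonormal pairs $e_1,e_2\in E_+$ and $f_1,f_2\in E_-$.

We begin with a fact of linear algebra. Suppose $R:V\times V\to E_-$ is bilinear and alternating, and $R(X,Y)\in\operatorname{span}(f_1,f_2)$ for all such $X,Y$. Then $R=\sigma\wedge\pi_-dp$ for a unique $\sigma$.

Indeed, combining the signs shows that $R(e_1,e_2)$, $R(e_1,f_2)$ and $R(f_1,f_2)$ all lie in this span. Since $n\ge3$, varying the pairs gives $R(e_1,e_2)=0$ and $R(e,f)\in\mathbb Rf$. Thus $R(e,f)=\sigma(e)f$ for a linear function $\sigma$ on $E_+$. In a basis of $E_-$ we have $R(f_i,f_j)=s_{ij}f_j-s_{ji}f_i$. Testing on $(f_i,f_j+f_l)$ gives $s_{ij}=s_{il}$, and this common value defines $\sigma(f_i)$.

Now take a nonzero $z\in E_+$ that is $g$-orthogonal to $e_1,e_2$. Its component $z'$ orthogonal to $e_1,e_2$ is nonzero. For any unit $f_3\in E_-$ orthogonal to $f_1,f_2$, there are isometries $U_\pm$ whose graphs contain $X,Y$ and for which $U_\pm z'=\pm|z'|f_3$. Apply Lemma 4.3 to $Z=z+U_\pm z$ and subtract. This gives $\langle C(X,Y),f_3\rangle=0$. By the fact above, $\pi_-C=\sigma\wedge\pi_-dp$.

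The form $C'=C-\sigma\wedge dp$ takes values in $E_+$ and still satisfies the conclusion of Lemma 4.3. So $g(\Lambda C'(X,Y),z)=0$ for every $z$ as above, which means $\Lambda C'(X,Y)\in\operatorname{span}(e_1,e_2)$. The same fact, with $E_+$ and $E_-$ exchanged, gives $\Lambda C'=\beta\wedge\pi_+dp$.

The forms $\beta,\sigma$ solve an injective linear system with smooth coefficients, so they are smooth. ∎

**Lemma 4.5.** *Let $n\ge3$ and let $\Omega$ be simply connected. If the conclusions of Lemma 4.2 and (4.4) hold on $\Omega$, then the symbol has a potential.*

*Proof.* Differentiating (4.4) gives
$$0=d\beta\wedge\alpha+(d\sigma-\beta\wedge\sigma)\wedge dp .$$
A two-form is zero if its wedge product with each of three independent one-forms is zero. Applying $\pi_-$ therefore shows that $d\sigma=\beta\wedge\sigma$. Then $d\beta\wedge\alpha=0$, so $d\beta=0$.

Write $\beta=-dm/m$ with $m>0$. Then $d(m\sigma)=0$, so $m\sigma=d\lambda$ for a function $\lambda$, and
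$$d(m\alpha)=d\lambda\wedge dp.$$
Define a $\hat V$-valued one-form by
$$\chi(X)=dP(mSX)+d\lambda(X)\,P .$$
Using (2.2),
$$d\chi(X,Y)=m\big(\langle Y,SX\rangle-\langle X,SY\rangle\big)\iota+dP\big(d(m\alpha)(X,Y)\big)-(d\lambda\wedge dP)(X,Y)=0 .$$
Hence $\chi=d\xi$, and the last two conditions of (4.1) hold by construction.

For $X,Y\in E_-$, equation (4.3) gives $\pi_-C(X,Y)=0$. By (4.4) this reads $\sigma(X)Y=\sigma(Y)X$. So $d\lambda$ vanishes on $E_-$, and $\ker d\xi=E_-$. ∎

Lemmas 4.2, 4.4 and 4.5 together prove our first main result.

**Theorem 4.6.** *Let $n\ge3$ and let $\Omega$ be simply connected. For every stable scheme on $\Omega$, we have $E_-=E_+^\perp$, the relaxation is self-adjoint with eigenvalues in $(0,1]$, and the symbol has a potential.*

## 5. Splitting from a potential

We now go in the opposite direction and turn a potential into a convergent algorithm.

### 5.1. The surface of a potential

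By (2.3) and (4.1),
$$d\xi(X)\in dP(mSX)+\mathbb RP,\qquad \langle d\xi(X),d\xi(Y)\rangle=m^2\langle SX,SY\rangle. \tag{5.1}$$
Since $\xi$ has constant rank $n$, it factors locally as $\xi=\hat\xi\circ w$. Here $w$ is a submersion into $\mathbb R^n$, and $\hat\xi$ parametrizes a surface $\Xi\subset\hat V$ with positive tangent spaces.

Differentiating $\langle\partial_i\hat\xi(w(p)),P(p)\rangle=0$ gives
$$\big\langle d^2\hat\xi\,(dw(X),dw(Y)),\,P\big\rangle=-m\,g(X,Y). \tag{5.2}$$
So when $\Lambda$ is positive, $\xi(p)$ is a nondegenerate local maximizer of the linear function $\langle\cdot,P(p)\rangle$ on $\Xi$. This suggests the Lyapunov function
$$D(p^\star,p)=\langle\xi(p^\star)-\xi(p),\,P(p^\star)\rangle .$$
For homogeneous DR splitting one can take $\xi=w_+$. Decrease of $D$ then corresponds to growth of the inner product used in [18, 19] to exclude the trivial solution.

### 5.2. Final algorithm

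Define $\Delta(p,\omega)\in V$ by
$$\langle\Delta(p,\omega),Y\rangle=\langle\hat\xi(\omega)-\xi(p),\,dP(Y)\rangle\qquad(Y\in V).$$

> **Algorithm 1: splitting from a potential**
>
> **Input:** $p^0\in\mathcal A$. For $k=0,1,\dots$:
>
> 1. Find $\omega$ near $w(p^k)$ such that $q^k=p^k+\Delta(p^k,\omega)/m(p^k)$ lies in $\mathcal B$.
> 2. Find $p^{k+1}\in\mathcal A$ with $w(p^{k+1})=\omega$.

Locally, step 2 asks that $P(p^{k+1})$ be orthogonal to the tangent space of $\Xi$ at $\hat\xi(\omega)$. This is a linear condition in the embedding.

**Theorem 5.1.** *Suppose that a symbol has a potential, that $E_-=E_+^\perp$, and that $\Lambda$ is self-adjoint with eigenvalues in $(0,1)$. Then every $p_0\in\Omega$ has a neighborhood $\Omega'$ on which Algorithm 1 is a stable scheme with this symbol.*

*Moreover, for each $p^\star\in\Omega'$ there are $r,c_0>0$ with the following property. For every problem with solution $p^\star$, and every $p^0\in\mathcal A$ with $\|p^0-p^\star\|<r$, the iteration continues indefinitely, converges to a solution, and satisfies*
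$$\sum_k\|q^k-p^k\|^2\le c_0\|p^0-p^\star\|^2 .$$

*Proof.* At $\omega=w(p)$ we have $\partial_\omega\Delta\circ dw=mS$. So the map
$$(p,\omega,f)\mapsto\big(p,\ p+\Delta(p,\omega)/m(p)+f\big),\qquad f\in E_-(p_0),$$
is a local diffeomorphism near $(p_0,w(p_0),0)$. Its inverse defines $\omega(p,q)$ and $f(p,q)$. The algorithm is the scheme $\Phi=f$, $\Psi=w(p^+)-\omega(p,q)$, and the same derivative formula shows that it has the given symbol.

Let $\Omega'$ be a small ball about $p_0$. By (5.2), $D(p^\star,p)$ is bounded above and below on $\Omega'$ by positive multiples of $\|w(p)-w(p^\star)\|^2$. The cone $\{X\mid\langle X,X\rangle\ge0\}$ meets $\ker dw(p_0)$ only at zero. After shrinking $\Omega'$, it follows that
$$c_1\|p-p^\star\|^2\le D(p^\star,p)\le c_2\|p-p^\star\|^2\qquad(p,p^\star\in\mathcal A\cap\Omega'), \tag{5.3}$$
with positive constants that do not depend on $\mathcal A$.

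Consider one iteration, and put $\delta=q-p$ and $m=m(p)$. Equations (2.3) and (2.2) give the exact identity
$$\xi(p^+)-\xi(p)=mP(q)-(m-s)P(p)+\gamma\iota, \tag{5.4}$$
where
$$s=\langle\xi(p^+)-\xi(p),\iota\rangle,\qquad \gamma=\tfrac m2\langle\delta,\delta\rangle-D(p,p^+).$$

Choose $e\in E_+(p)$ with $dw(\Lambda e)=w(p^+)-w(p)$. Then $\delta=e+O(\|e\|^2)$, and (5.2) gives
$$\gamma=\tfrac m2\langle(I-\Lambda)e,e\rangle+O(\|e\|^3).$$
So for small $\Omega'$ we have $\gamma\ge c_3\|\delta\|^2$ with $c_3>0$, and also $m-s>0$.

For a solution $p^\star$, monotonicity and (2.1) give $\langle P(q),P(p^\star)\rangle\ge0\ge\langle P(p),P(p^\star)\rangle$. Pairing (5.4) with $P(p^\star)$ therefore yields
$$D(p^\star,p^+)\le D(p^\star,p)-c_3\|q-p\|^2 . \tag{5.5}$$
With (5.3), this proves stability and the bound on the sum.

To see that the steps exist, use the splitting $E_\pm(p^\star)$. For $p$ near $p^\star$, the surface $\Phi(p,\cdot)=0$ passes through $p$ and is the graph of a $\frac12$-Lipschitz map on a fixed ball of $E_+$. The set $\mathcal B$ passes through $p^\star$ and is the graph of a nonexpansive map on $E_-$. By the contraction principle they meet within $O(\|p-p^\star\|)$ of $p^\star$. The same argument applies to $\mathcal A$ and the surface $\Psi(p,q,\cdot)=0$. Stability keeps the iterates in the region where this works.

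Finally, $q^k-p^k\to0$ and both graphs are closed, so any cluster point $\bar p$ is a solution. Applying (5.3) and (5.5) at $\bar p$ gives $p^k\to\bar p$. ∎

### 5.3. Generating new methods

Potentials are plentiful. Take any parametrized $n$-dimensional surface $\hat\xi$ that satisfies two conditions. Its tangent spaces are positive, and $\langle\hat\xi(\cdot),P(p_0)\rangle$ has a nondegenerate local maximum for some $p_0$.

The maximizer $w(p)$ is then smooth near $p_0$. It is a submersion, because a tangent vector orthogonal to both $P$ and $dP(V)$ would be null. Put $\xi=\hat\xi\circ w$ and define $S$ by (4.1) with a constant $m$. By (5.1) and (5.2), $S$ is self-adjoint, its range is a positive subspace of dimension $n$, and its nonzero eigenvalues are positive. They exceed one when $m$ is small, so Theorem 5.1 applies.

For example, on the region $x>0$, $s=-a>0$, let $\xi\in V\subset\hat V$ be the gradient of $-2\sum_i\sqrt{x_is_i}$ with respect to the indefinite form. The resulting symbol has the interior-point metric $H=\operatorname{diag}(s_i/x_i)$, with relaxation $m\sqrt{x_is_i}$ in coordinate $i$. By Corollary 6.3 below, no scalar relaxation makes this metric stable when $n\ge3$.

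## 6. Scalar relaxation

We now specialize to $\Lambda=\theta I$, the usual case in practice. This forces the surface $\Xi$ to be a quadric.

### 6.1. Uniqueness of the two Douglas–Rachford methods

**Lemma 6.1.** *Let $n\ge3$, and suppose a symbol with $E_-=E_+^\perp$ and $\Lambda=\theta I$, $\theta>0$, has a potential. Then there is a fixed subspace $W\subset\hat V$ of dimension $n+1$ such that $E_-$ is the kernel of the differential of*
$$p\mapsto\text{the ray through the functional }\langle\cdot,P(p)\rangle|_W . \tag{6.1}$$
*If $\Omega=V$, then $E_\pm$ are those of direct or homogeneous DR splitting.*

*Proof.* Work locally. Let $T$ be a tangent space of $\Xi$ and let $\mathrm{II}$ be the second fundamental form there. By (5.1) and (5.2),
$$\langle\mathrm{II}(Z,Z'),P(p)\rangle=-\frac{\theta}{m}\langle Z,Z'\rangle\qquad(Z,Z'\in T)$$
for every $p$ in the corresponding fiber of $w$. The positive multiples of these vectors $P(p)$ fill an open subset of the null cone of $T^\perp$, which has signature $(1,n+1)$. They therefore span $T^\perp$. So the trace-free part of $\mathrm{II}$ vanishes:
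$$\mathrm{II}(Z,Z')=-\langle Z,Z'\rangle h,\qquad h\in T^\perp,\qquad \langle h,P\rangle=\theta/m>0 .$$

We now follow the classical argument for umbilic submanifolds; see [20, Ch. 4] for the equations used. The Codazzi equation says that $\langle Z',Z''\rangle\nabla^\perp_Zh$ is symmetric in $Z,Z'$. Hence $\nabla^\perp h=0$. The Weingarten equation then gives $dh=K\,d\xi$, where $K=\langle h,h\rangle$. Since $h\perp T$, the number $K$ is constant.

Derivatives of $h$ and of tangent fields lie in $W=T\oplus\mathbb Rh$, so $W$ is constant on $\Omega$. Moreover $W\cap P^\perp=T$. The kernel of the differential of (6.1) is thus $\{Y\mid dP(Y)\perp T\}$, which equals $E_-$ by (4.1).

Now let $\Omega=V$. There are three cases.

If $K>0$, then $W$ is positive and (6.1) is the map $w_+$ of homogeneous DR splitting.

If $K=0$, then $h$ is constant. The function $\langle h,P(p)\rangle$ is an affine function plus a multiple of $x^\top a$, and it is positive everywhere. It is therefore constant, which means that $h$ is a multiple of $\iota$. Then $T\perp\iota$, and (5.1) gives $T=dP(E_+)$. So $E_+$ is the image of $W$ under deletion of the two added coordinates. It is constant, which gives direct DR splitting.

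If $K<0$, then $W$ has signature $(n,1)$. Since $P\perp T$, the component of $P(p)$ in $W$ is a multiple of $h$ and has nonpositive square. Multiples of the vectors $P(p)$ are dense in the null cone of $\hat V$, so every null vector has this property. But the sum of a positive unit vector of $W$ and a negative unit vector of $W^\perp$ is null and does not have it. This case is impossible. ∎

**Theorem 6.2.** *Let $n\ge3$. A symbol on all of $V$ with scalar relaxation $\theta$ belongs to a stable scheme if and only if $0<\theta\le1$ and it is the symbol of direct or homogeneous DR splitting with a constant preconditioner.*

*For a stable reflection scheme on $V$, the connected components of the level sets of $w_\pm$ are exactly those of that DR method.*

*Proof.* Necessity follows from Theorem 4.6 and Lemma 6.1, and sufficiency from Lemma 3.1. The connected components of the level sets are the maximal integral manifolds of $E_\mp$. ∎

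So for reflection schemes the implicit steps are determined exactly. Only the averaging rule is free.

Table 1 lists the three cases. The last one does occur locally, by applying §5.3 to a sheet of $\langle\xi,\xi\rangle=-1$ in a subspace of signature $(n,1)$. In the first case $w_\pm$ extend to every nonzero null vector of $\hat V$. These include the vectors with $\tau=0$, where the certificates of infeasibility of [18] lie.

| $K$ | Surface $\Xi$ | Method on all of $V$ |
|---|---|---|
| $>0$ | sphere | homogeneous DR splitting |
| $=0$ | paraboloid | direct DR splitting |
| $<0$ | hyperboloid | none |

*Table 1: Stable symbols with scalar relaxation, $n\ge3$.*

### 6.2. State-dependent metrics

The next result makes no assumption on the form of the step taken on $B$.

**Corollary 6.3.** *Let $n\ge3$, and consider a stable scheme with $E_-(p)=\{(y,-H(p)y)\}$, where $H(p)$ is symmetric positive definite. Then $H$ is constant in each of the following cases:*

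1. *the relaxation is scalar;*
2. *$H(x,a)$ depends only on $x$, as for a Bregman resolvent;*
3. *$H(p)=\rho(p)I$.*

*Proof.* Differentiate the identity $g(Y,Z)=0$, where $Z=(z,-Hz)$ and $Y$ is constant. This gives
$$\Gamma(X;Y,Z)=y^\top(\partial_XH)z,\qquad\text{where } SY=(y,Hy).$$
For $X=(x,-Hx)\in E_-$ and $Y\in E_+$, equations (4.3) and (4.4) give
$$\Gamma(X;Y,Z)=-\sigma(Y)\langle X,Z\rangle=2\sigma(Y)\,x^\top Hz.$$
Hence $\partial_XH=\nu(Hx)^\top$ for a vector $\nu$ that does not depend on $x$. This matrix is symmetric for every $x$, so $\nu=0$. Thus $H$ is constant along $E_-$, which settles case 2.

In case 1, the operator $S-I/\theta=-\pi_-/\theta$ also satisfies an equation of the form (4.4). The same argument then shows that $H$ is constant along $E_+$.

In case 3, take $X,Y\in E_+$ with $SX=(x,Hx)$ and $SY=(y,Hy)$. By (4.4), $\langle C(X,Y),Z\rangle=0$ for all $Z\in E_-$. So $d\rho(X)\,y=d\rho(Y)\,x$, and $d\rho$ vanishes on $E_+$ as well. ∎

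### 6.3. Replacing uniform stability by convergence

For reflection schemes, a failure of the classification produces an instability or a nonconvergent orbit on a single problem. The hypothesis below holds for any scheme that is globally asymptotically stable on each uniquely solvable affine problem.

**Theorem 6.4.** *Let $n\ge5$, and consider a reflection scheme on a simply connected $\Omega$. Suppose each $p^\star\in\Omega$ has a neighborhood $\mathcal U$ with the following property. For every affine problem whose only solution is $p^\star$, that point is Lyapunov stable, and every infinite orbit contained in $\mathcal U$ converges.*

*Then the symbol has a potential. If $\Omega=V$, the connected components of the level sets of $w_\pm$ are those of direct or homogeneous DR splitting.*

We use two published results. The first is the Hopf bifurcation theorem [10, Chs. 3 and 5]. Consider a smooth family of vector fields with a common equilibrium at $0$. Suppose a simple pair of eigenvalues crosses the imaginary axis transversally at $\pm i$, while the others have negative real parts. At the crossing write the field as
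$$Mx+\tfrac12Q_2(x,x)+\tfrac16Q_3(x,x,x)+\cdots,$$
and suppose $M$ is normal with $M\zeta=i\zeta$ and $\bar\zeta^\top\zeta=1$. Define
$$\ell_1=\tfrac12\operatorname{Re}\,\bar\zeta^\top\Big[Q_3(\zeta,\zeta,\bar\zeta)-2Q_2\big(\zeta,M^{-1}Q_2(\zeta,\bar\zeta)\big)+Q_2\big(\bar\zeta,(2iI-M)^{-1}Q_2(\zeta,\zeta)\big)\Big].$$
If $\ell_1>0$, there are arbitrarily small hyperbolic periodic orbits on the side where the equilibrium is stable.

The second is Beyn's theorem [4]. For small step sizes, a smooth consistent one-step method has an invariant closed curve near any hyperbolic periodic orbit. The curve converges to that orbit as the step size tends to zero.

*Proof of Theorem 6.4.* Lemma 4.2 applies at every point. By Lemmas 4.5 and 6.1, it suffices to prove (4.4).

*Step 1: a resonance.* Fix $p^\star$ and $N$, with a basis in which $G(0)=I$. Take $g$-orthonormal vectors $u_1,v_1,u_2,v_2\in N$ and set $\zeta_j=(u_j-iv_j)/\sqrt2$. Extending $\Gamma$ complex-linearly, put
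$$\Gamma_1=\Gamma(\zeta_1;\zeta_1,\bar\zeta_2),\qquad\Gamma_2=\Gamma(\bar\zeta_2;\zeta_1,\zeta_1).$$
We claim that $\Gamma_1\overline{\Gamma_2}$ is real.

Let $J_j=v_ju_j^\top-u_jv_j^\top$. Let $\Pi_j$ be the $g$-orthogonal projection onto $\operatorname{span}(u_j,v_j)$, and let $\Pi_3=I-\Pi_1-\Pi_2$. In (4.2) take
$$-F=M=J_1+(2+s)J_2-\mu\Pi_1-\delta\Pi_2-\Pi_3,\qquad\delta>0 .$$
A Hopf crossing occurs at $\mu=0$, with $\zeta=\zeta_1$ and
$$Q_2(X,Y)=-(\partial_XG)MY-(\partial_YG)MX.$$

As $(\delta,s)\to0$, the only unbounded factor in $\ell_1$ is the eigenvalue $1/(\delta-is)$ of $(2iI-M)^{-1}$ on $\zeta_2$. We compute
$$\bar\zeta_2^\top Q_2(\zeta_1,\zeta_1)=-2i\Gamma_1,\qquad \bar\zeta_1^\top Q_2(\bar\zeta_1,\zeta_2)=i\big(\overline{\Gamma_2}-2\overline{\Gamma_1}\big)+O(\delta+|s|).$$
Therefore
$$\ell_1=\operatorname{Re}\frac{z}{\delta-is}+O(1),\qquad z=\Gamma_1\overline{\Gamma_2}-2|\Gamma_1|^2 .$$

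Suppose $z$ is not real. Choose $\delta-is=t\sqrt z$ with $\operatorname{Re}\sqrt z>0$ and $t>0$ small. Then $\ell_1>0$, so for some small $\mu>0$ the flow has a hyperbolic periodic orbit in the interior of $\mathcal U$. Here $F+F^\top\succ0$, so $p^\star$ is the only solution. For small $\varepsilon$, the map $T_\varepsilon$ has an invariant closed curve in $\mathcal U$ that contains no fixed point. Orbits on this curve do not converge. This contradiction proves the claim.

*Step 2: varying the null subspace.* Fix a $g$-orthonormal four-frame in $E_+$, and form complex vectors $\epsilon_1,\epsilon_2$ from it as above. If $N$ is the graph of $U$, we may take $\zeta_j=\epsilon_j+U\epsilon_j$.

Let $\tilde\Gamma_1,\tilde\Gamma_2$ be the polynomials in $U$ obtained from $\Gamma_1,\Gamma_2$ by conjugating $\epsilon_1,\epsilon_2$. Step 1 gives
$$\Gamma_1\tilde\Gamma_2-\tilde\Gamma_1\Gamma_2=0 \tag{6.2}$$
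for all real isometries $U$. Since $O(n)$ is Zariski dense in $O(n,\mathbb C)$, it holds for all complex ones.

Let $\eta\in E_-\otimes\mathbb C$ and $\omega\in E_+\otimes\mathbb C$ be nonzero null vectors. There are complex isometries with
$$U_tx=t\langle\omega,x\rangle\eta+O(1)\qquad(t\to\infty).$$
To construct them, choose a null $\omega'$ with $\langle\omega,\omega'\rangle=1$. Scale $\omega'$ by $t$ and $\omega$ by $1/t$, fixing their orthogonal complement. Then apply an isometry taking $\omega'$ to $\eta$, which exists by Witt's theorem.

Let $b=\Gamma(\eta;\eta,\cdot)$. Write $b_j,b_{\bar j}$ for its values at $\epsilon_j,\bar\epsilon_j$, and write $\omega_j,\omega_{\bar j}$ for the values of $\langle\omega,\cdot\rangle$. By (4.3),
$$\Gamma_1/t^2\to\omega_1^2b_{\bar2}+\omega_1\omega_{\bar2}b_1,\qquad\Gamma_2/t^2\to2\omega_1\omega_{\bar2}b_1 .$$
The limits for $\tilde\Gamma_1,\tilde\Gamma_2$ have the barred and unbarred indices exchanged. So (6.2) gives
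$$\omega_1\omega_{\bar1}\big(\omega_1\omega_2\,b_{\bar1}b_{\bar2}-\omega_{\bar1}\omega_{\bar2}\,b_1b_2\big)=0 .$$

Since $n\ge5$, we can prescribe $\omega_1=\omega_{\bar1}=\omega_{\bar2}=1$ and $\omega_2=0$, and make $\omega$ null by adding a component orthogonal to the frame. Hence $b_1b_2=0$ for every frame. The frames form a connected real-analytic manifold, so one factor vanishes identically. Thus $b=0$ on $E_+$.

*Step 3: conclusion.* The operator $\partial_X\pi_+$ is self-adjoint and exchanges $E_+$ and $E_-$. For vector fields $X,Y$ in $E_-$ we have $(\partial_X\pi_+)Y=-\pi_+\partial_XY$. This is symmetric in $X,Y$, because $E_-=\ker dw_+$ is integrable. By Step 2 its quadratic form vanishes on the complex null cone. Hence
$$(\partial_X\pi_+)Y=\langle X,Y\rangle\nu_+\qquad(X,Y\in E_-)$$
for some $\nu_+\in E_+$.

On null subspaces $g$ coincides with $-\langle\pi_-\cdot,\cdot\rangle/\theta$. So Step 2 also applies with $E_+$ and $E_-$ exchanged. It gives $(\partial_X\pi_+)Y=\langle X,Y\rangle\nu_-$ for $X,Y\in E_+$, with $\nu_-\in E_-$.

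Self-adjointness now determines the mixed terms, and we obtain
$$d(\pi_+dp)=-\langle\nu_-,dp\rangle\wedge\pi_+dp-\langle\nu_+,dp\rangle\wedge\pi_-dp .$$
Since $\pi_-=I-\pi_+$ and $\alpha=\pi_+dp/\theta$, this gives (4.4). ∎

## 7. Conclusion

The homogeneous embedding was designed to detect infeasibility. We have shown that it also arises from a stability requirement in which infeasibility plays no part. For $n\ge3$, the symbol of every smooth, nondegenerate, memoryless stable splitting is locally generated by a surface in the embedding space. With scalar relaxation on the whole space, that surface is a paraboloid or a sphere, and the symbol is that of direct or homogeneous DR splitting. Within this class, a symmetric metric can vary with the state only if the relaxation is a matrix matched to it.

Several questions remain open. We have not treated $n\le2$, or the case of Theorem 5.1 in which $\Lambda$ has an eigenvalue equal to one. We also do not know which surfaces give globally convergent methods, or how the classification changes when both operators are subdifferentials.
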